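\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\lag}{\mathrm{lag}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{Stable Re-allocation for School Choice over Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gajulapalli, Liu and Vazirani \cite{GLV} showed how to restore stability with the fewest re-allocations after one round of new schools, or one round of new students. We extend this to any number $T$ of rounds, revealed online, in which either only schools or only students arrive. The cost is the total number of re-allocations plus the net growth in enrolment, a term that no mechanism can influence. We prove that the optimal competitive ratio, as a function of $T$, is $\Theta(\log T)$ for randomized mechanisms and $\Theta(\log^2 T)$ for deterministic ones. Our mechanisms run in polynomial time, do not know $T$, and are exactly optimal for $T=1$. Repeating the one-round optimum gives a ratio no better than $T$.
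\end{abstract}

\section{Preliminaries}

\subsection{The stable matching problem for school choice}

An \emph{instance} has a set $S$ of students and a set $H$ of schools, and school $h$ has $q(h)$ seats. Each student strictly ranks $H\cup\{\emptyset\}$ and each school strictly ranks $S\cup\{\emptyset\}$. Partners ranked above $\emptyset$ are \emph{acceptable}. A \emph{matching} $M$ is a set of mutually acceptable pairs $(s,h)$ containing each student at most once and each school $h$ at most $q(h)$ times. We write $M(s)$ for the school of $s$, or $\emptyset$ if she has none. A mutually acceptable pair $(s,h)$ \emph{blocks} $M$ if $s$ prefers $h$ to $M(s)$, and $h$ has a free seat or prefers $s$ to one of its students. A matching without blocking pairs is \emph{stable}.

We use three classical facts. The first two can be found in \cite{GI}.
\begin{enumerate}
\item \emph{Rural Hospitals Theorem.} Stable matchings exist. All stable matchings of an instance match the same students and fill the same number of seats at each school.
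\item \emph{Seats.} Replace each school $h$ by one-seat schools $h^1,\dots,h^{q(h)}$ that inherit its list, and let every student rank them in this order in place of $h$. The stable matchings of the original instance are exactly the projections of the stable matchings of this \emph{seat instance}.
\item \emph{The polytope} \cite{Rothblum}. If all capacities are one, the convex hull of the stable matchings consists of the vectors $x\ge0$, indexed by mutually acceptable pairs, that sum to at most $1$ at every participant and satisfy
$x_{sh}+\sum_{h'\succ_s h}x_{sh'}+\sum_{s'\succ_h s}x_{s'h}\ge1$ for every such pair.
\end{enumerate}

\subsection{Combining matchings from two instances}

If student $s$ is absent from an instance, we put $M(s)=\top$ for its matchings, where $s$ ranks the symbol $\top$ above everything else. The next lemma is known in several forms; see \cite{BRR} and the dominance property of \cite{BEY}. We include a proof of the form we need.

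\begin{lemma}\label{lem:join}
Let $I'$ be obtained from $I$ by deleting some students and raising some capacities, possibly none. Let $M$ be stable in $I$ and $M'$ be stable in $I'$. Giving each student the better of $M(s)$ and $M'(s)$ yields a stable matching of $I'$. Giving her the worse yields a stable matching of $I$.
\end{lemma}

\begin{proof}
Projection from seats to schools respects every student's order, so we may work in the seat instances. Every seat of $I$ is a seat of $I'$. Let $P$ be the set of students who strictly prefer $M$ to $M'$; they are present in both instances.

Take $s\in P$ and let $h=M(s)$. Since $(s,h)$ does not block $M'$, the seat $h$ is held in $M'$ by a student $s'$ whom it prefers to $s$. Since $(s',h)$ does not block $M$, we have $s'\in P$. By counting, both matchings map $P$ onto the same set $H_P$ of seats, and each of these seats prefers its holder in $M'$. So both assignments in the statement are matchings.

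The better assignment follows $M$ on $P$ and $M'$ elsewhere. A pair $(s,h)$ blocking it would block $M$ if $h\in H_P$, and would block $M'$ otherwise.

The worse assignment follows $M'$ on $P$ and $M$ elsewhere, so every seat of $I$ likes it at least as much as $M$. Suppose $(s,h)$ blocks it. If $s\notin P$, the pair blocks $M$. If $s\in P$, then by stability $M'$ gives $h$ to a student $s'$ whom $h$ prefers to $s$. As $(s,h)$ is blocking, $h\notin H_P$ and so $s'\notin P$. Then $h$ prefers $s'$ to what it has in $M$, and $s'$ prefers $h$ to $M(s')$. Both cases contradict the stability of $M$.
\end{proof}

\section{Problem Definition}

The City faces rounds $\cR_0,\cR_1,\dots,\cR_T$ with instances $I_0,I_1,\dots,I_T$. Newcomers may be inserted anywhere in the existing lists, but the relative order of old entries never changes. Let $\cL_t$ be the set of stable matchings of $I_t$. An arbitrary $M_0\in\cL_0$ is part of the input. In round $\cR_t$, an \emph{online mechanism} sees $I_t$ and must output some $M_t\in\cL_t$ without knowing the later instances. The total number of re-allocations is
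\[
\cost=\sum_{t=1}^T|M_{t-1}\setminus M_t|.
\]
We call $M_t$ a \emph{minimum stable re-allocation} of $M_{t-1}$ if it minimizes $|M_{t-1}\setminus M_t|$ over $\cL_t$. Let $\OPT$ be the least cost of a sequence of stable matchings that starts at $M_0$ and is chosen with all instances known.

The \emph{net growth in enrolment} is $g=|M_T|-|M_0|$. By the Rural Hospitals Theorem it depends only on the input. By telescoping,
\begin{equation}\label{eq:place}
\cost+g=\sum_{t=1}^T|M_t\setminus M_{t-1}|,
\end{equation}
which is the number of times a student starts at a new school. A mechanism is \emph{$\alpha$-competitive} for $T$ rounds if, on every input fixed in advance,
\[
\E[\cost]+g\le\alpha\,(\OPT+g).
\]

The case $T=1$ is the problem of Gajulapalli, Liu and Vazirani \cite{GLV} (see also \cite{GLMV}), who solve it exactly in both settings below. A single step was later solved for arbitrary changes to the instance \cite{BCKLN,BHN}. Faenza, Foussoul and He \cite{FFH} treat a two-stage stochastic model with a different objective.

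The closest work is that of Bampis, Escoffier and Youssef \cite{BEY}, who formulated the problem for many rounds. For $T=1$ they show that $M_0$ too can be chosen optimally online. For $T=2$ they show that no deterministic mechanism guarantees $\cost\le\alpha\cdot\OPT$ for any constant $\alpha$. Some additive term is therefore unavoidable for deterministic mechanisms. Their example relies on a large growth in enrolment, and we show that allowing for $g$ is enough. We know of no earlier guarantee that is sublinear in $T$ and independent of the size of the market.

\subsection{Setting I (Adding New Schools)}

The students are fixed. In each round, new schools may open and existing schools may add seats. A school that has not yet opened is treated as having capacity $0$. If $M_0$ matches every student, then $g=0$ by Lemma~\ref{lem:join}.

\subsection{Setting II (Adding New Students)}

The schools and their capacities are fixed. In each round, new students may arrive. If $M_0$ fills every seat, then $g=0$, by Lemma~\ref{lem:join} applied to the seat instances with the two sides exchanged.

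\subsection{Results for both settings}

\begin{theorem}\label{thm:rand}
In each of Settings I and II there is a randomized online mechanism that is $r_T$-competitive for every $T$, where
\[
r_T=\ln T+O(\ln\ln(T+2)).
\]
It does not know $T$, and in round $\cR_t$ it runs in time polynomial in $t$ and the size of $I_t$. Its matching $M_1$ is always a minimum stable re-allocation of $M_0$.
\end{theorem}

\begin{theorem}\label{thm:det}
In each of Settings I and II there is a deterministic online mechanism that is $r_T^2$-competitive for every $T$ and has the other properties listed in Theorem~\ref{thm:rand}.
\end{theorem}

Stopping after $\cR_1$ recovers the optimality statements of Theorems 1 and 2 of \cite{GLV}. We take preferences as reported and do not extend the incentive guarantee that \cite{GLV} gives in Setting II. Both of our ratios have the best possible order in $T$.

\begin{theorem}\label{thm:lower}
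In each of Settings I and II, the competitive ratio for $T$ rounds is $\Omega(\log^2T)$ for every deterministic online mechanism and $\Omega(\log T)$ for every randomized one. This holds even if the mechanism knows $T$ and has unlimited time, all capacities are one, and $g=0$.
\end{theorem}

The markets in Theorem~\ref{thm:lower} may have size exponential in $T$, so we do not claim tight bounds in terms of the numbers of students and schools. Section~\ref{sec:lower} also shows that taking a minimum stable re-allocation in every round has ratio at least $T$, and that no ratio below $T/2$ is possible if rounds of the two settings are interleaved.

\section{Randomized Mechanism for Many Rounds}

A good mechanism must sometimes move students who could have stayed, as the next example shows.

\begin{example}
Students $A,B,C,D$ have lists $(4,2,1)$, $(3,1,2)$, $(1,4,3)$, $(2,3,4)$. The one-seat schools $1,2,3,4$ have lists $(A,B,C)$, $(B,A,D)$, $(C,D,B)$, $(D,C,A)$. Let $M_0=\{A1,B2,C3,D4\}$. In $\cR_1$ a school opens that accepts only $A$, who ranks it between $2$ and $1$. The minimum stable re-allocation swaps $A$ and $B$. In $\cR_2$ another such school opens, and $A$ ranks it between $4$ and $2$. Now only $\{A4,B3,C1,D2\}$ is stable, so the total cost is $6$. Moving to this matching already in $\cR_1$ costs $4$.
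\end{example}

We handle the two settings together. For each student, order the schools, $\emptyset$ and $\top$ so that ``larger'' means better in Setting I and worse in Setting II. Comparisons such as $h>M(s)$ refer to the order of $s$. Let $\sqcup$ and $\sqcap$ denote the student-by-student maximum and minimum. By Lemma~\ref{lem:join}, $\cL_t$ is closed under both operations, and
\begin{equation}\label{eq:join}
M\in\cL_{t-1},\ Z\in\cL_t\quad\Longrightarrow\quad M\sqcup Z\in\cL_t.
\end{equation}

The \emph{lag} of $M$ behind $Y$ counts the pairs of $Y$ that $M$ has not yet reached:
\[
\lag(M,Y)=|\{(s,h)\in Y: h>M(s)\}|.
\]
Directly from the definition, $\lag(M,M)=0$ and
\begin{align}
|(M\sqcup Z)\setminus M|&=\lag(M,Z),\label{eq:a}\\
\lag(M\sqcup Z,Y)&\le\lag(M,Y),\label{eq:b}\\
\lag(M,Y')&\le\lag(M,Y)+|Y'\setminus Y|.\label{eq:c}
\end{align}
In particular $\lag(M,Y)\le|Y\setminus M|$. Since all members of $\cL_t$ have the same size, $M\sqcup Z$ is a minimum stable re-allocation of $M\in\cL_{t-1}$ whenever $Z$ minimizes $\lag(M,\cdot)$ over $\cL_t$.

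Put $\eps(c)=c/(e^c-1)$ for $c>0$, and $\eps(0)=1$. Let $c_1=0$. For $t\ge2$, let $c_t$ be an integer in $[\ell_t,\ell_t+2]$, where $\ell_t=\ln t+3\ln\ln(t+1)$. Then $\eps(c_t)=O(1/(t\ln^2(t+1)))$ is summable, and we define
\[
r_T=1+\max_{t\le T}c_t+\sum_{t\le T}\eps(c_t)=\ln T+O(\ln\ln(T+2)).
\]

In each round the mechanism looks for a random step whose cost is paid for by the drop in lag behind \emph{every} stable matching at once. Precisely, it wants a random $Z_t\in\cL_t$ such that for all $Y\in\cL_t$,
\begin{equation}\label{eq:step}
\E\big[\lag(M_{t-1},Z_t)+c_t\,\lag(M_{t-1}\sqcup Z_t,Y)\big]\le\big(c_t+\eps(c_t)+2^{-t}\big)\,\E\big[\lag(M_{t-1},Y)\big].
\end{equation}

\begin{algorithm}[ht]
\caption{Randomized Re-allocation in Round $\cR_t$}\label{alg:rand}
\textbf{Input:} $I_t$, the matching $M_{t-1}$, and the distribution of $M_{t-1}(s)$ for each student $s$\\
\textbf{Output:} $M_t\in\cL_t$, and the distribution of $M_t(s)$ for each student $s$
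\begin{algorithmic}
\STATE From $I_t$ and the distributions alone, compute $\cD_t$ as in Lemma~\ref{lem:compute}
\STATE Draw $Z_t$ from $\cD_t$ with fresh random bits
\STATE $M_t\leftarrow M_{t-1}\sqcup Z_t$
\STATE $\Pr[M_t(s)\le v]\leftarrow\Pr[M_{t-1}(s)\le v]\cdot\Pr[Z_t(s)\le v]$ for all $s$ and $v$
\end{algorithmic}
\end{algorithm}

We first find such a step against a random $Y\in\cL_t$ whose distribution is known. For $\theta\in(0,1]$ define the \emph{quantile} $Q_\theta$ of $Y$ by
\[
Q_\theta(s)=\max\{v:\Pr[Y(s)\ge v]\ge\theta\}.
\]
These are the generalized median matchings of Teo and Sethuraman \cite{TS}. We choose $\theta$ with an exponential density, as is done for the ski rental problem \cite{KMMO}.

\begin{lemma}\label{lem:quantile}
Let $Y$ be a random member of $\cL_t$ and let $c\ge0$. Every quantile of $Y$ lies in $\cL_t$. Let $\Theta$ be independent of $Y$, with distribution function $\psi(\theta)=(e^{c\theta}-1)/(e^c-1)$ on $[0,1]$, or $\psi(\theta)=\theta$ if $c=0$. Then for every fixed $M\in\cL_{t-1}$,
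\[
\E\big[\lag(M,Q_\Theta)+c\,\lag(M\sqcup Q_\Theta,Y)\big]\le(c+\eps(c))\,\E[\lag(M,Y)].
\]
\end{lemma}

\begin{proof}
For every subset of $\cL_t$ of probability at least $\theta$, take the minimum $\sqcap$ of its members. The maximum $\sqcup$ of all these minima is $Q_\theta$, which therefore lies in $\cL_t$.

We prove the inequality pair by pair. Only pairs $(s,h)$ with $h>M(s)$ contribute to either side. Fix one, and let $a=\Pr[Y(s)\ge h]$ and $p=\Pr[Y(s)=h]$. Then $Q_\Theta(s)=h$ exactly when $a-p<\Theta\le a$, and $Q_\Theta(s)<h$ exactly when $\Theta>a$. The function $\psi$ is convex and satisfies $\psi'=c\psi+\eps(c)$. So the contribution of the pair to the left side is
\[
\psi(a)-\psi(a-p)+cp\,(1-\psi(a))\le p\,\big(\psi'(a)+c-c\psi(a)\big)=(c+\eps(c))\,p,
\]
and the last expression is its contribution to the right side.
\end{proof}

The step $Q_\Theta$ does not depend on $M$. This lets us apply the minimax theorem even when $M$ is random.

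\begin{lemma}\label{lem:compute}
Let $M_{t-1}$ be a random member of $\cL_{t-1}$. Given $I_t$ and the rational distribution of each $M_{t-1}(s)$, one can compute a distribution $\cD_t$ on $\cL_t$ such that $Z_t\sim\cD_t$, drawn independently of $M_{t-1}$, satisfies \eqref{eq:step} for all $Y\in\cL_t$. The time is polynomial in $t$ and the length of the data. The probabilities of $\cD_t$ are multiples of $2^{-b_t}$, where $b_t=O(t+\log|I_t|)$. For $t=1$ and fixed $M_0$, every matching in the support of $\cD_1$ minimizes $\lag(M_0,\cdot)$ over $\cL_1$.
\end{lemma}

\begin{proof}
Write $c=c_t$. Choose a rational $\gamma$ with $0\le\gamma-c-\eps(c)\le2^{-t-1}$, taking $\gamma=1$ if $t=1$. Represent $Z\in\cL_t$ by the $0/1$ vector with $z_{sv}=1$ exactly when $Z(s)=v$, where $v$ is a school or $\emptyset$. Let $P$ be the convex hull of these vectors. For $z,y\in P$ put
\[
\Gamma(z,y)=\sum_{s}\sum_{\text{schools }h}\Pr[M_{t-1}(s)<h]\,\Big(z_{sh}+c\,y_{sh}\sum_{v<h}z_{sv}-\gamma\,y_{sh}\Big).
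\]
If $M_{t-1},Z,Y$ are independent and $Z,Y$ have mean vectors $z,y$, then
\[
\Gamma(z,y)=\E\big[\lag(M_{t-1},Z)+c\,\lag(M_{t-1}\sqcup Z,Y)-\gamma\,\lag(M_{t-1},Y)\big].
\]
Averaging Lemma~\ref{lem:quantile} over $M_{t-1}$ shows that for each $y\in P$ some $z\in P$ has $\Gamma(z,y)\le0$. As $\Gamma$ is affine in each argument, the minimax theorem gives a single $z^*\in P$ with $\Gamma(z^*,y)\le0$ for all $y\in P$.

We may assume that no capacity exceeds the number of students. Then $P$ is an affine image of the polytope of the seat instance, which has an explicit description of polynomial size. Replacing $\max_y\Gamma(z,y)$ by its linear programming dual turns $\min_z\max_y\Gamma(z,y)$ into one linear program of polynomial size, and we find $z^*$ by solving it. By the algorithmic form of Carath\'eodory's theorem \cite{GLS}, we can write $z^*$ in polynomial time as a convex combination, with positive weights, of $N\le\mathrm{poly}(|I_t|)$ stable matchings. This distribution satisfies \eqref{eq:step} with the factor $\gamma$ on the right. For $t=1$ this says $\E[\lag(M_0,Z)]\le\min_Y\lag(M_0,Y)$, so all $N$ matchings are minimizers.

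Finally, round every weight down to a multiple of $2^{-b_t}$, and give the remainder to a matching whose weight was at least $1/N$. No weight grows by a factor of more than $1+N^22^{-b_t}$. The left side of \eqref{eq:step} is the expectation of a nonnegative quantity, so it grows by at most the same factor. It suffices to choose $b_t$ with $\gamma N^22^{-b_t}\le2^{-t-1}$.
\end{proof}

The next lemma adds up the rounds. We allow the comparison sequence to be random, which is needed in Section~\ref{sec:det}.

\begin{lemma}\label{lem:sum}
Let $M_t,Z_t,Y_t\in\cL_t$ be random, with $M_t=M_{t-1}\sqcup Z_t$ and $\lag(M_0,Y_0)=0$. Suppose that \eqref{eq:step} holds with $Y=Y_t$ for $t=1,\dots,T$, the expectations being over all the randomness. Then
\[
\E\sum_{t=1}^T|M_t\setminus M_{t-1}|\le r_T\,\E\sum_{t=1}^T|Y_t\setminus Y_{t-1}|.
\]
\end{lemma}

\begin{proof}
Let $w_t=\E|Y_t\setminus Y_{t-1}|$ and $W=\sum_tw_t$. Let $u_t=\E[\lag(M_{t-1},Y_t)]$ and $v_t=\E[\lag(M_t,Y_t)]$, so that $v_0=0$. By \eqref{eq:b} and \eqref{eq:c},
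\[
0\le v_t\le u_t\le v_{t-1}+w_t.
\]
Hence $u_t\le W$ for all $t$, and $\sum_t(u_t-v_t)\le W$. By \eqref{eq:a} and \eqref{eq:step},
\[
\E|M_t\setminus M_{t-1}|\le c_t(u_t-v_t)+\big(\eps(c_t)+2^{-t}\big)u_t.
\]
The sum of the right sides is at most $\big(\max_tc_t+\sum_t\eps(c_t)+1\big)W=r_TW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Run Algorithm~\ref{alg:rand} in every round. Its matchings are stable by \eqref{eq:join}. The distribution $\cD_t$ depends on the input but not on earlier random bits. So $Z_t$ is independent of $M_{t-1}$, and the update in the last line of the algorithm is correct. All stored probabilities are multiples of $2^{-(b_1+\dots+b_t)}$, so the running time is polynomial.

Let $Y_0=M_0,Y_1,\dots,Y_T$ be an optimal sequence. Lemmas~\ref{lem:compute} and~\ref{lem:sum}, together with \eqref{eq:place}, give $\E[\cost]+g\le r_T(\OPT+g)$. Since $Z_1$ minimizes $\lag(M_0,\cdot)$, the matching $M_1$ is a minimum stable re-allocation.
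\end{proof}

\section{Deterministic Mechanism for Many Rounds}\label{sec:det}

To remove the randomness, we simulate a randomized mechanism and compete against it. Paying the product of two ratios in this way is an idea of Ben-David, Borodin, Karp, Tardos and Wigderson \cite{BBKTW}. Here it is efficient, because only the distribution of each student's school is needed.

\begin{algorithm}[ht]
\caption{Deterministic Re-allocation in Round $\cR_t$}\label{alg:det}
\textbf{Input:} $I_t$, the matching $M_{t-1}$, and the distribution of each $Y_t(s)$, where $Y_t$ is the output of a randomized mechanism on the same input\\
\textbf{Output:} $M_t\in\cL_t$
\begin{algorithmic}
\FORALL{positive values $\theta$ among the numbers $\Pr[Y_t(s)\ge v]$}
\STATE Compute the quantile $Q_\theta$ of $Y_t$
\ENDFOR
\STATE $Z_t\leftarrow$ a quantile $Q$ minimizing $\lag(M_{t-1},Q)+c_t\,\E[\lag(M_{t-1}\sqcup Q,Y_t)]$
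\STATE $M_t\leftarrow M_{t-1}\sqcup Z_t$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:derand}
Take any randomized online mechanism for Setting I or II, and let $\cost'$ be its cost. Then Algorithm~\ref{alg:det} is a deterministic online mechanism with $\cost+g\le r_T\,(\E[\cost']+g)$ on every input.
\end{lemma}

\begin{proof}
The distribution of $Y_t$ is determined by the input seen so far, so the mechanism is deterministic and online. The loop produces every quantile of $Y_t$, and the best quantile does at least as well as the random one in Lemma~\ref{lem:quantile}. Thus $M_t\in\cL_t$, and \eqref{eq:step} holds with $Y=Y_t$. Apply Lemma~\ref{lem:sum} and \eqref{eq:place}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Apply Lemma~\ref{lem:derand} to Algorithm~\ref{alg:rand}, which computes the required distributions deterministically in polynomial time. The ratio is $r_T^2$. There are polynomially many quantiles, and for any $M$ the number $\E[\lag(M,Y_t)]$ is the sum of $\Pr[Y_t(s)=h]$ over the pairs with $h>M(s)$. So the running time is polynomial.

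In round $\cR_1$ we have $c_1=0$, and Lemma~\ref{lem:quantile} gives $\lag(M_0,Z_1)\le\E[\lag(M_0,Y_1)]$. The right side is the minimum of $\lag(M_0,\cdot)$ over $\cL_1$, so $M_1$ is a minimum stable re-allocation.
\end{proof}

\begin{corollary}
Let $M_0$ be student-optimal in Setting I, or school-optimal in Setting II. Then the ratios of Theorems~\ref{thm:rand} and~\ref{thm:det} hold even if the offline sequence may start from any $Y_0\in\cL_0$.
\end{corollary}

\begin{proof}
Such an $M_0$ is the maximum of $\cL_0$, so $\lag(M_0,Y_0)=0$. Lemma~\ref{lem:sum} requires nothing else of $Y_0$.
\end{proof}

This is the choice of $M_0$, and the benchmark, used in \cite{BEY}.

\section{Lower Bound Results}\label{sec:lower}

All capacities in this section are one. Exchanging the roles of students and schools then preserves stability, $\cost$ and $g$, and turns the arrival of schools into the arrival of students. So it is enough to prove Theorem~\ref{thm:lower} in Setting I. We build instances that encode a game on dyadic intervals, and then give a strategy for that game.

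\subsection{The instances}

Let $\pi_0,\dots,\pi_L$ be bijections from $S$ to $H$ such that $\pi_0(s),\dots,\pi_L(s)$ are distinct for each $s$. The pair $(s,\pi_j(s))$ has \emph{level} $j$. In the \emph{layered instance} only these pairs are acceptable, students prefer higher levels, and schools prefer lower levels. The matching $\pi_0$ is stable and perfect, so every stable matching is perfect.

\begin{lemma}\label{lem:layer}
For a stable matching of a layered instance, let $A_j$ be the set of students matched at level at least $j$. This gives a bijection between the stable matchings and the chains $S\supseteq A_1\supseteq\dots\supseteq A_L$ that satisfy $\pi_j(A_j)=\pi_{j-1}(A_j)$ for $j=1,\dots,L$.
\end{lemma}

\begin{proof}
The chain determines the matching. Given a stable matching, let $B_j$ be the set of schools matched at level at least $j$. Take $h\in B_j$ and $i\in\{j-1,j\}$, and let $s=\pi_i^{-1}(h)$. If $s$ is matched to $h$, then $s\in A_j$. Otherwise $h$ is matched above level $i$ and prefers $s$. By stability $s$ is also matched above level $i$, so again $s\in A_j$. Thus $B_j\subseteq\pi_i(A_j)$, and equality holds because $|A_j|=|B_j|$.

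Conversely, take such a chain, and put $A_0=S$, $A_{L+1}=B_{L+1}=\emptyset$ and $B_j=\pi_j(A_j)$. Then $B_{j+1}=\pi_j(A_{j+1})\subseteq B_j$, so $\pi_j$ maps $A_j\setminus A_{j+1}$ onto $B_j\setminus B_{j+1}$. Together these maps form a perfect matching. A pair $(s,\pi_j(s))$ could block it only if $s\notin A_j$ and $\pi_j(s)\in B_{j+1}=\pi_j(A_{j+1})$, which is impossible.
\end{proof}

A new school can rule out stable matchings without admitting anyone. A similar device appears in the three-stage example of \cite{BEY}.

\begin{lemma}\label{lem:force}
Suppose that some stable matching gives student $s$ the school $h$ or a better one. Open a school $h^*$ that accepts only $s$, and let $s$ rank it immediately below $h$. The stable matchings of the new instance are exactly the old ones that give $s$ the school $h$ or a better one.
\end{lemma}

\begin{proof}
Those matchings remain stable and leave $h^*$ empty. By the Rural Hospitals Theorem, $h^*$ is empty in every new stable matching. Such a matching is therefore stable in the old instance, and it gives $s$ at least $h$ because $(s,h^*)$ does not block it.
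\end{proof}

From now on an \emph{interval of depth $a$} is a set $[k2^{-a},(k+1)2^{-a})\subseteq[0,1)$, and $|\cdot|$ applied to a subset of $[0,1)$ denotes length.

The \emph{dyadic instance of depth $D$} is the following layered instance with $L=D+1$. It has $n=2^L$ students and $n$ schools, and both sets are identified with the points $k/n$ of $[0,1)$. A \emph{block of level $j$} consists of the $2^j$ points in an interval of depth $L-j$, and we identify it with that interval. For $1\le j\le L$, let $\tau_j$ act on each block of level $j$ as a single cycle that alternates between the two halves of the block. Put $\pi_0=\mathrm{id}$ and $\pi_j=\pi_{j-1}\circ\tau_j$. For $j\ge1$ the points $s$ and $\pi_j(s)$ lie in different halves of one block of level $j$, so $\pi_0(s),\dots,\pi_L(s)$ are distinct.

The condition of Lemma~\ref{lem:layer} now reads $\tau_j(A_j)=A_j$, which says that $A_j$ is a union of blocks of level $j$. A block of level $j\ge1$ is \emph{raised} if it lies in $A_j$. We start from $M_0=\pi_0$, where no block is raised. To \emph{request} a block of level $j$, we apply Lemma~\ref{lem:force} to one of its students $s$ and the school $\pi_j(s)$. This is always possible, since $\pi_L$ stays stable. After any set of requests, the stable matchings are the original ones in which all requested blocks are raised. In particular $g=0$.

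\subsection{A game on intervals}

The \emph{game of depth $D$} is played on the intervals of depth at most $D$. A buyer may first buy any intervals. Then, in each round, an adversary requests some intervals, none of which lies inside an interval already bought. The buyer answers by buying intervals until each requested interval lies inside a bought one, and may buy more. The adversary may finish whenever all its requests have been answered. The game resembles the parking permit problem \cite{Meyerson}, but the price of an interval is simply its length.

Let $\sigma$ be the sum of the lengths of the bought intervals, and let $K$ be the union of the requested ones. For $\lambda>0$, the \emph{surplus} is $\sigma-\lambda|K|$. Put $\eta=2^{-10}$. A strategy of the adversary, for a game of some finite depth, is \emph{$\lambda$-good} if against every buyer:
\begin{itemize}
\item at all times, including between a request and its answer, $|K|\le\lambda^{-1/2}$ and the surplus is at least $-\eta$;
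\item when it finishes, the surplus is at least $\eta$.
\end{itemize}

We build strategies from copies of smaller ones. To \emph{run a copy} of a strategy of depth $D$ on an interval $J$ of depth $a$, rescale it to $J$ and let it see only the bought subintervals of $J$ of depth at most $a+D$. Those bought before it starts count as its initial purchases. If a bought interval strictly contains $J$ before the copy finishes, the copy is \emph{halted}. Until then it sees a legal play, and its requests are legal in the large game.

The \emph{contribution} of a copy is $|J|$ times its own surplus. It cannot decrease after the copy finishes or is halted. Suppose no interval is visible to two of the copies started so far. Then, since length is subadditive, the surplus of the large game is at least the sum of their contributions plus the lengths of the bought intervals visible to none of them.

\begin{lemma}\label{lem:amplify}
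Let $\lambda\ge\eta$. If there is a $\lambda$-good strategy with at most $T$ rounds, then there is a $(\lambda+\eta\sqrt\lambda)$-good strategy with at most $2^{17}T$ rounds.
\end{lemma}

\begin{proof}
Let $\cA_0$ be the given strategy, let $D$ be its depth, and put $\delta=\lambda^{-1/2}$. Surpluses refer to $\lambda$ until the end of the proof. The gain comes in Step 2, where requests at two different scales overlap in length $\delta^2/2$. The set $K$ counts this overlap only once, which is worth a constant surplus.

\medskip\noindent\textbf{Step 1.} \emph{There is a strategy $\cA_1$ with at most $2^9T$ rounds that always has $|K|\le2\delta$ and surplus at least $-\eta$. It finishes either \textbf{rich}, with surplus at least $1/4$, or \textbf{dense}, with $|K|\ge\delta$ and surplus at least $0$.}

Let $k=2^9$ and $a_j=(k-j)(D+1)$. In phase $j=1,2,\dots$, run copies of $\cA_0$ simultaneously on all intervals of depth $a_j$, until each has finished or been halted. Let $f_j$ be the total length of the intervals whose copies were halted. Finish after phase $j$ if $f_j\ge1/4$, or $j=k$, or $|K|\ge\delta$.

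Different phases see disjoint ranges of depths. Each phase adds at most $\delta$ to $|K|$, so $|K|\le2\delta$. Phase $j$ contributes at least $-\eta$ while it runs, and at least $\eta(1-f_j)-\eta f_j$ once it is over. The latter is at least $\eta/2$ if $f_j<1/4$. Hence the surplus is always at least $-\eta$.

Let $j$ be the last phase. Bought intervals of depth less than $a_j$ have total length at least $f_j$, and no copy sees them. So if $f_j\ge1/4$, the surplus is at least $\eta(1-2f_j)+f_j\ge1/4$. If $f_j<1/4$, the surplus is at least $j\eta/2$. This equals $1/4$ if $j=k$, and otherwise $|K|\ge\delta$.

\medskip\noindent\textbf{Step 2.} \emph{There is a strategy $\cA_2$ with at most $2^{10}T$ rounds that always has $|K|\le4\delta$ and surplus at least $-1/4$. It finishes with surplus at least $1/64$.}

Let $D_1$ be the depth of $\cA_1$, and call the intervals of depth $D_1+1$ \emph{cells}. First run copies of $\cA_1$ simultaneously on all cells, and let $K_1$ be the union of their requests. Together they always contribute at least $-\eta$. Call a cell \emph{bad} if its copy was halted or finished rich, and let $f$ be the total length of the bad cells. Every other cell $J$ has a nonnegative contribution and satisfies $|K_1\cap J|\ge\delta|J|$.

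If $f\ge1/16$, finish. A rich cell $J$ contributes at least $|J|/4$. The halted cells are covered by bought intervals that no copy sees, so each halted cell $J$ accounts for at least $(1-\eta)|J|$. The surplus is therefore at least $f/4\ge1/64$.

Now let $f<1/16$. Call an interval of depth at most $D_1$ \emph{spoiled} if at least half of its length lies in bad cells. The maximal spoiled intervals are disjoint, so their total length is at most $2f<1/8$. Run one more copy of $\cA_1$ on $[0,1)$, pretending that the maximal spoiled intervals have also been bought. This copy is never halted, and it sees only depths at most $D_1$. Let $K_2$ be the union of its requests, and let $\Sigma$ be its surplus, including the pretended purchases.

This copy never requests a spoiled interval. Summing over its maximal requested intervals, at least half of $K_2$ lies in cells that are not bad. Hence $|K_1\cap K_2|\ge\delta|K_2|/2$. Since $|K|=|K_1|+|K_2|-|K_1\cap K_2|$, the true surplus is at least
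\[
-\eta+\Big(\Sigma-\frac18\Big)+\frac{\lambda\delta|K_2|}{2}.
\]
This is always at least $-2\eta-1/8\ge-1/4$. If the copy finishes rich, then $\Sigma\ge1/4$. If it finishes dense, then $\Sigma\ge0$ and the last term is at least $\lambda\delta^2/2=1/2$. In both cases the surplus is at least $1/8-\eta\ge1/64$. Also $|K|\le|K_1|+|K_2|\le4\delta$.

\medskip\noindent\textbf{Step 3.} Run copies of $\cA_2$, one after another, on the first $2^7$ intervals of depth $10$. This takes at most $2^{17}T$ rounds. Each of these intervals has length $\eta$ and together they have length $1/8$, so $|K|\le\delta/2$.

A finished copy contributes at least $\eta/64$. The intervals of the halted copies are covered by bought intervals that no copy sees, so each halted copy accounts for at least $\eta-\eta/4\ge\eta/64$. The copy in progress contributes at least $-\eta/4$. So the surplus is always at least $-\eta/4$, and at the end it is at least $2^7\eta/64=2\eta$.

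Now replace $\lambda$ by $\lambda'=\lambda+\eta\sqrt\lambda$. The surplus drops by at most $\eta\sqrt\lambda\cdot\delta/2=\eta/2$. It is thus always at least $-\eta$, and at least $\eta$ at the end. Finally, $\lambda\ge\eta$ implies $\lambda'\le4\lambda$, so $|K|\le\delta/2\le(\lambda')^{-1/2}$. The strategy is $\lambda'$-good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In the game of depth $0$, requesting $[0,1)$ unless it is already bought is an $\eta$-good strategy with at most one round. Put $\lambda_0=\eta$ and $\lambda_{i+1}=\lambda_i+\eta\sqrt{\lambda_i}$. Then $\sqrt{\lambda_{i+1}}\ge\sqrt{\lambda_i}+\eta/3$, so $\lambda_i\ge(i\eta/3)^2$. Take $i=\lfloor(\log_2T)/17\rfloor$ and $\lambda=\lambda_i=\Omega(\log^2T)$. By Lemma~\ref{lem:amplify} there is a $\lambda$-good strategy with at most $T$ rounds, for some depth $D$.

Run a deterministic mechanism on the dyadic instance of depth $D$, and issue the requests of this strategy against the following buyer. The buyer starts with nothing. After the mechanism outputs $M_t$, it buys each maximal raised block of $M_t$ that does not lie inside an interval bought earlier. Every raised block of $M_t$, and so every requested block, then lies inside a bought interval. If the strategy finishes early, the instance stays unchanged in the remaining rounds.

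A block of level $j$ bought in round $\cR_t$ was not raised in $M_{t-1}$. All its students therefore had level below $j$ in $M_{t-1}$, and they have level at least $j$ in $M_t$. The blocks bought in one round are disjoint, so $\cost\ge n\sigma$.

For the offline solution, let $A_j$ be the union of all blocks of level at least $j$ that are ever requested. By Lemmas~\ref{lem:layer} and~\ref{lem:force}, this chain defines a matching that is stable in every round. It differs from $M_0$ on $n|K|$ students. Hence
\[
\cost\ge n\sigma>\lambda\,n|K|\ge\lambda\cdot\OPT,
\]
and since $g=0$, the mechanism is not $\lambda$-competitive.

Now suppose a randomized mechanism is $\alpha$-competitive for $T$ rounds on inputs with unit capacities and $g=0$. Lemma~\ref{lem:derand} gives a deterministic mechanism that is $\alpha r_T$-competitive on these inputs. So $\alpha\ge\lambda/r_T=\Omega(\log T)$.
\end{proof}

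\subsection{Two linear lower bounds}

Iterating the mechanisms of \cite{GLV} loses a factor of $T$, and no choice among the minimum stable re-allocations avoids this.

\begin{proposition}
In each of Settings I and II, for every $T\ge1$ and $0<\alpha<T$, there is an input with $g=0$ on which every sequence of minimum stable re-allocations has $\cost>\alpha\cdot\OPT$.
\end{proposition}

\begin{proof}
Choose $k$ with $T(1-2^{-k})>\alpha$, and take the dyadic instance with $L=(T+1)k$. In round $\cR_t$, request all blocks of level $tk$ except the leftmost one inside each block of level $(t+1)k$.

We show by induction that all students have level below $tk$ in $M_{t-1}$. This holds for $t=1$. If it holds for $t$, then the $(1-2^{-k})n$ students in the newly requested blocks must all move. Lifting just these students to level $tk$ gives a stable matching, so a minimum stable re-allocation moves nobody else. Hence no block of level $(t+1)k$ is raised in $M_t$, which completes the induction. The total cost is $T(1-2^{-k})n$, while moving to $\pi_L$ at once costs $n$.
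\end{proof}

Theorems~\ref{thm:rand} and~\ref{thm:det} assume that all rounds belong to the same setting. This assumption cannot be dropped.

\begin{proposition}
If each round may add either a school or a student, then every randomized online mechanism has competitive ratio at least $T/2$ for $T$ rounds, even on inputs with $g=0$.
\end{proposition}

\begin{proof}
Let $n=2^T$, and take the layered instance on $\mathbb{Z}_n$ with $\pi_j(s)=s+j$ for $0\le j<n$. Start from $M_0=\pi_0$. By Lemma~\ref{lem:layer} the stable matchings are $\pi_0,\dots,\pi_{n-1}$, and they are pairwise disjoint. By Lemma~\ref{lem:force}, a new school can rule out the lower half of the remaining levels. By the same lemma with the sides exchanged, a new student can rule out the upper half.

In each round, choose between these two by a fair coin. The current matching is ruled out with probability $1/2$, so the expected cost is at least $Tn/2$. Some fixed outcome of the coins therefore gives expected cost at least $Tn/2$. The last surviving matching is stable throughout, so $\OPT\le n$.
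\end{proof}

\begin{thebibliography}{KMMO94}

\bibitem[BEY22]{BEY} E.~Bampis, B.~Escoffier and P.~Youssef. Online 2-stage stable matching. arXiv:2207.02057, 2022. Extended abstract in \emph{AAMAS}, 2023.

\bibitem[BBK+94]{BBKTW} S.~Ben-David, A.~Borodin, R.~Karp, G.~Tardos and A.~Wigderson. On the power of randomization in on-line algorithms. \emph{Algorithmica}, 11, 1994.

\bibitem[BRR97]{BRR} Y.~Blum, A.~E.~Roth and U.~G.~Rothblum. Vacancy chains and equilibration in senior-level labor markets. \emph{Journal of Economic Theory}, 76, 1997.

\bibitem[BHN21]{BHN} N.~Boehmer, K.~Heeger and R.~Niedermeier. Theory of and experiments on minimally invasive stability preservation in changing two-sided matching markets. arXiv:2112.05777, 2021.

\bibitem[BCK+20]{BCKLN} R.~Bredereck, J.~Chen, D.~Knop, J.~Luo and R.~Niedermeier. Adapting stable matchings to evolving preferences. In \emph{AAAI}, 2020. arXiv:1907.01375.

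\bibitem[FFH25]{FFH} Y.~Faenza, A.~Foussoul and C.~He. Minimum cut representability of stable matching problems. arXiv:2504.04577, 2025.

\bibitem[GLMV20]{GLMV} K.~Gajulapalli, J.~Liu, T.~Mai and V.~V.~Vazirani. Stability-preserving, time-efficient mechanisms for school choice in two rounds. In \emph{FSTTCS}, 2020. arXiv:1904.04431.

\bibitem[GLV19]{GLV} K.~Gajulapalli, J.~A.~Liu and V.~V.~Vazirani. Further results on stability-preserving mechanisms for school choice. arXiv preprint, June 2019.

\bibitem[GLS88]{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[GI89]{GI} D.~Gusfield and R.~W.~Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.

\bibitem[KMMO94]{KMMO} A.~R.~Karlin, M.~S.~Manasse, L.~A.~McGeoch and S.~Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica}, 11, 1994.

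\bibitem[Mey05]{Meyerson} A.~Meyerson. The parking permit problem. In \emph{FOCS}, 2005.

\bibitem[Rot92]{Rothblum} U.~G.~Rothblum. Characterization of stable matchings as extreme points of a polytope. \emph{Mathematical Programming}, 54, 1992.

\bibitem[TS98]{TS} C.-P.~Teo and J.~Sethuraman. The geometry of fractional stable matchings and its applications. \emph{Mathematics of Operations Research}, 23, 1998.

\end{thebibliography}

\end{document}
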